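# An Old Dynamics That Never Settles: Arbitrary Last-iterate Behaviour of BNN Dynamics in Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brown–von Neumann–Nash (BNN) dynamics drives exploitability to zero in every two-player zero-sum matrix game, and it has recently been proposed as a route to last-iterate convergence without regularization. The known guarantees, however, only bring play close to the *set* of equilibria. We ask whether the strategies have a limit. They need not, and their motion can be essentially arbitrary. Given any Lipschitz flow on a simplex, we construct a zero-sum game in which exploitability decays like $1/t$, while the probabilities of fixed classes of actions imitate that flow forever, in logarithmic time. In particular, both players can keep moving 99% of their probability around three disjoint sets of actions. This happens from the uniform profile, with probability arbitrarily close to one from a random profile, and also for the discrete update. In contrast, the original one-population dynamics converges from almost every start in every symmetric zero-sum game with a completely mixed optimal strategy.

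**Keywords:** multi-agent learning; BNN dynamics; zero-sum games; last-iterate convergence

## 1 Introduction

Last-iterate convergence can mean that the current strategies become unexploitable, or that they have a limit. The two meanings agree when the equilibrium is unique. When there is a continuum of equilibria, a learner may be nearly optimal at all late times and still keep changing its behaviour.

Zhang and Stella [1] recently brought the BNN dynamics into multi-agent learning as an alternative to regularization. They introduce last-iterate convergence as convergence of the strategies, whereas their theorems bound a payoff-based potential. The difference matters for their proposal, because a regularizer also selects among equilibria. This raises a question: *without a regularizer, does the BNN dynamics select an equilibrium at all?*

The question already arises in their benchmarks. Their four-action Rock–Paper–Scissors game has an action that always pays zero, and hence a segment of optimal strategies. The Lyapunov argument bounds the speed of the dynamics by $O(1/t)$. This bound is not integrable, so it leaves room for unending motion along the equilibrium set.

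We show that such motion occurs and can be prescribed. Our contributions are the following.

1. We prove that two-player BNN dynamics in zero-sum games can imitate any Lipschitz flow on a simplex, on every late time window, while exploitability tends to zero (Theorem 1). The imitating variables are sums of action probabilities, with no rescaling.
2. We deduce that the strategies can fail to converge by nearly the largest possible total variation distance. This holds from uniform and from random starts, in continuous time and with the step-size schedule of [1] (Theorem 2).
3. We show that one population behaves differently. In symmetric games with a completely mixed optimal strategy, almost every self-play trajectory converges (Theorem 3).

These results concern exact feedback. They do not contradict the bounds on the potential in [1], but they show that those bounds cannot be upgraded to convergence of the strategies.

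### 1.1 Related Work

Brown and von Neumann [2] proved that their dynamics approaches the set of optimal strategies of a symmetric zero-sum game. Hofbauer [3] proved stability of evolutionarily stable strategies, and Hofbauer and Sandholm [4] proved convergence to the equilibrium set in stable games, which include two-player zero-sum games. Cycles of the BNN dynamics are known outside the zero-sum class [5]. We know of no earlier example of a non-convergent BNN trajectory in a finite zero-sum game.

Convergence to a point has been studied for other methods. The optimistic gradient method has it [6], and Berger [7] obtained an equilibrium selection result for continuous fictitious play in symmetric $4\times4$ zero-sum games. The closest negative result is due to Moon [8]. He shows that fictitious play has no limit when one player's optimal strategies form a full-dimensional set in the interior of the simplex and play starts outside that set. His argument relies on the inertia of best responses and on the boundary of the equilibrium set. Our mechanism is a resonance in a Lipschitz vector field, and it lets us choose the resulting motion.

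Universality theorems for population dynamics go back to Smale [9]. Andrade, Frongillo and Piliouras [10] approximate arbitrary flows by replicator dynamics in general matrix games. Here the game must be zero-sum, and the imitation takes place while a strict Lyapunov function tends to zero. We borrow three tools: resonant averaging [11], the pseudotrajectory notion of tracking [12], and the lift of a vector field $Y$ to the Hamiltonian $v\cdot Y(u)$, which Tao [13] used to prove universality of potential wells. A Hamiltonian view of zero-sum fictitious play was developed by van Strien [14].

## 2 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, $\mathrm i$ is the imaginary unit, and $[\,\cdot\,]_+$ acts coordinatewise.

### 2.1 Normal-form Games

A zero-sum game is given by an $n\times n$ matrix $A$. At a profile $x=(x^1,x^2)$ of mixed strategies, player 1 receives $c=x^1\cdot Ax^2$ and player 2 receives $-c$. The vectors of advantages are
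$$E^1=Ax^2-c\mathbf 1,\qquad E^2=c\mathbf 1-A^\top x^1 .$$
Exploitability is measured by $\mathrm{NashConv}(x)=\max_kE^1_k+\max_kE^2_k$.

Let $\Delta\subset\mathbb R^d$ be the probability simplex. Given a partition of the actions into $d$ classes, $\xi^i\in\Delta$ denotes the vector of probabilities that player $i$ gives to the classes. If $x^i(t)$ converges, then so does $\xi^i(t)$.

### 2.2 BNN Dynamics

The BNN dynamics is $\dot x=H(x)$, where
$$H^i(x)=[E^i]_+-S_i\,x^i,\qquad S_i=\sum_k[E^i_k]_+ .$$
With $\Gamma_i=\frac12|[E^i]_+|^2$, the classical identity $\frac d{dt}(\Gamma_1+\Gamma_2)=-2S_1\Gamma_1-2S_2\Gamma_2$ gives $\mathrm{NashConv}(x(t))=O(1/t)$.

### 2.3 Discrete Updates

The discrete update is $x_{(k+1)}=x_{(k)}+\eta_kH(x_{(k)})$, with $\sum_k\eta_k=\infty$. We place $x_{(k)}$ at time $t_k=\sum_{l<k}\eta_l$ and interpolate linearly.

To treat both time models together, we call a locally Lipschitz curve of profiles a **$\theta$-trajectory** if
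$$|\dot x-H(x)|\le\frac{\theta}{1+t}\,|H(x)|\qquad\text{for almost every }t\ge0 .$$
Exact solutions qualify for every $\theta$.

For the discrete update, put $\bar\eta=\sup_k\eta_k(1+t_{k+1})$ and let $\ell$ be a Lipschitz constant of $H$. If $\bar\eta$ is small, the iterates remain profiles, and on $[t_k,t_{k+1}]$
$$|H(x_{(k)})-H(x(t))|\le\ell\eta_k|H(x_{(k)})|\le2\ell\eta_k|H(x(t))| .$$
The interpolation is therefore a $2\ell\bar\eta$-trajectory. For the schedule $\eta_k=\eta\,(k+k_0)^{-2/3}$ used in [1], $\bar\eta$ is small whenever $\eta$ is small or $k_0$ is large.

## 3 BNN Dynamics near the Equilibrium Set

We build games in which the BNN dynamics near equilibrium is a system of weakly coupled harmonic oscillators. We then average out the oscillations and show that the remaining slow motion can be programmed. All proofs are in the Appendix.

### 3.1 Oscillator Form

A **ridge sum** on $\mathbb R^m$ is a function $q\mapsto\int|b\cdot q|\,\nu(db)$, where $\nu$ is a finite positive measure with compact support. It is **finite** if $\nu$ has finite support.

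Fix a positive diagonal matrix $\Omega$ and a finite ridge sum $N(q)=\sum_l|b_l\cdot q|$ with all $b_l\ne0$. For a large integer $M$ and a small vector $\beta\in\mathbb R^m$, let $a_1,\dots,a_n$ be the following list of vectors:

- $M^3$ copies of each of the vectors $\pm b_l/M^2$;
- one copy of $-\beta$ and four copies of $\beta/2$;
- plus and minus each column of the positive definite matrix $\big(\Omega-M^{-1}\sum_lb_lb_l^\top-\beta\beta^\top\big)^{1/2}$.

The last $2m+5$ vectors are called *auxiliary*. The game $G(N,M,\beta)$ has payoffs $A_{kl}=a_k\cdot a_l$, and $A$ has rank $m$. By construction,
$$\sum_ka_k[a_k\cdot q]_+=\Omega q\quad\text{for all }q,\qquad\sum_ka_k=\beta. \tag{1}$$

Payoffs depend on a profile only through
$$p=\sum_kx^1_ka_k,\qquad q=\sum_kx^2_ka_k,\qquad w=q+\mathrm ip\in\mathbb C^m .$$
We have $c=p\cdot q$, and the equilibria are the profiles with $w=0$. Write $\nabla N(q)=\sum_lb_l\operatorname{sgn}(b_l\cdot q)$ and define
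$$B(w)=-\big(c\,\nabla N(p)+N(p)\,q\big)-\mathrm i\big(c\,\nabla N(q)+N(q)\,p\big). \tag{2}$$

**Lemma 1.** *In $G(N,M,\beta)$ we have $|H(x)|=O_M(|w|)$, and along the field $H$*
$$\dot w=\mathrm i\Omega w+M\widetilde B(w)+O(|w|^2)+O_M(|w|^3).$$
*Here $\widetilde B$ is given by (2), except that $\operatorname{sgn}(b_l\cdot q)$ is replaced by a number in $[-1,1]$ when $|b_l\cdot q|\le M^2|c|$, and likewise for $p$. The total probability $\mu$ that player 1 gives to the copies of $\pm b_l/M^2$ satisfies*
$$\dot\mu=M\big(|b_l\cdot q|-N(q)\mu\big)+O(|w|)+O_M(|w|^2).$$
*The same holds for player 2 with $p$ in place of $q$. The constants in $O$ depend only on $\Omega$, and those in $O_M$ only on $\Omega,N,M$.*

The rotation is thus set by $\Omega$ and the dominant quadratic term by $N$. The two can be chosen independently.

### 3.2 Averaged Dynamics

Take $m=2d+1$, with coordinates indexed by $0,\dots,2d$. Coordinate $0$ is a *reference*. For $1\le j\le d$, coordinate $j$ is a *pump* and coordinate $d+j$ is its *signal*. Choose positive, rationally independent numbers $\omega_0,\dots,\omega_d$ and set
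$$\Omega=\operatorname{diag}(\omega_0,\omega_1,\dots,\omega_d,5\omega_1,\dots,5\omega_d).$$

For a small $\kappa>0$, let $W$ be the diagonal map that divides the signal coordinates by $\kappa$. Given a finite ridge sum $h$, put
$$N_\kappa(q)=\|Wq\|_1+\kappa^2h(Wq).$$
The actions generated by the term $|q_{d+j}|/\kappa$ of $\|Wq\|_1$ are the *signal actions of type $j$*. Let $\mu^i_j$ be their total probability under $x^i$.

The following quantities are unchanged by the rotation $e^{\mathrm i\Omega t}$:
$$R=|w_0|,\qquad\rho_j=\frac{|w_j|}R,\qquad z_j=u_j+\mathrm iv_j=\frac{w_{d+j}}{\kappa R}\Big(\frac{\overline{w_j}}{|w_j|}\Big)^5 .$$
Let $\langle\cdot\rangle$ denote the average over independent uniform angles $\alpha_0,\dots,\alpha_d$. With $\rho_0=1$, define
$$\hat q=\Big((\rho_j\cos\alpha_j)_{j=0}^d,\ \big(\operatorname{Re}(z_je^{5\mathrm i\alpha_j})\big)_{j=1}^d\Big),\qquad c_P=\frac12\sum_{j=0}^d\rho_j^2\sin2\alpha_j,$$
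$$J_h(\rho,z)=3\pi\,\langle c_P\,h(\hat q)\rangle,\qquad\Sigma=1+\sum_{j=1}^d(\rho_j+|z_j|).$$

The **averaged system** $y'=f(y)$, for $y=(\rho,u,v,\log R,\mu^1,\mu^2)$, is
$$\begin{aligned}
\rho_j'&=\rho_j(1-\rho_j),\\
u_j'&=\big(1+\tfrac{\rho_j}{33}-|z_j|\big)u_j+\partial J_h/\partial v_j,\\
v_j'&=\big(1-\tfrac{\rho_j}{33}-|z_j|\big)v_j-\partial J_h/\partial u_j,\\
(\log R)'&=-(3\Sigma+1),\\
(\mu^i_j)'&=3\big(|z_j|-\Sigma\mu^i_j\big).
\end{aligned}\tag{3}$$
We consider it for $(\rho,z)$ in $\mathcal D=\{\rho_j>0\text{ and }z_j\ne0\text{ for all }j\}$. The next lemma says that each long window of BNN dynamics performs one accurate Euler step of (3).

**Lemma 2 (Averaging).** *Let $h$ be a finite ridge sum, $K\subset\mathcal D$ compact and $\gamma>0$. There are $\kappa,M,T_0,C,r_0>0$ such that the following holds in every game $G(N_\kappa,M,\beta)$ with $|\beta|\le r_0$. Suppose that a Lipschitz curve of profiles satisfies*
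$$(\rho,z)(t)\in K,\qquad r:=R(t)\in(0,r_0],\qquad|\dot x-H(x)|\le r_0\,r\,|H(x)|\ \text{ a.e. on }[t,t+T_0].$$
*Then, with $\sigma=\frac2{3\pi}MT_0\,r$,*
$$|y(t+T_0)-y(t)-\sigma f(y(t))|\le\gamma\sigma,\qquad\sup_{0\le s\le T_0}|y(t+s)-y(t)|\le C\sigma .$$

The function $h$ enters (3) only through the Hamiltonian $J_h$. It must be convex and homogeneous, and its measure must be positive because it counts actions. These restrictions still leave all the freedom we need.

**Lemma 3 (Programming).** *For every polynomial map $Y:\mathbb R^d\to\mathbb R^d$ and every bounded subset of $\mathbb C^d$, there is a ridge sum $h$ such that, on that subset,*
$$J_h(\mathbf 1,u+\mathrm iv)=v\cdot Y(u).$$
*Moreover, for every ridge sum $h$, the gradient $\nabla_zJ_h$ is continuous on $\mathcal D$, and it is a locally uniform limit of gradients $\nabla_zJ_{h'}$ with $h'$ finite.*

### 3.3 Non-convergence Results

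We use $Y$ to cancel the damping of $u$ in (3) and replace it by a chosen vector field. The variable $v$ is then strongly damped, which makes the construction stable. The last line of (3) copies the motion of $u$ into the action probabilities.

**Theorem 1 (Universality).** *Let $X$ be a Lipschitz vector field on $\Delta\subset\mathbb R^d$ whose forward flow $\Phi_s$ preserves $\Delta$. Let $\xi^*\in\Delta$ and $\varepsilon,T>0$. There exist a zero-sum game of rank $2d+1$, a partition of its actions into $d$ classes, constants $\lambda,\theta>0$, and a neighbourhood $\mathcal U$ of the uniform profile with the following property. For every $\theta$-trajectory starting in $\mathcal U$ there is a time $t_*>0$ such that, for both players $i$:*

*(a) $\mathrm{NashConv}(x(t))=\Theta(1/t)$ as $t\to\infty$;*

*(b) $|\xi^i(t_*)-\xi^*|\le\varepsilon$;*

*(c) for all $t\ge t_*$ and all $s\in[0,T]$,*
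$$\big|\xi^i(te^{\lambda s})-\Phi_s(\xi^i(t))\big|\le\varepsilon .$$

Since (c) holds on every window, the imitation never ends. If $\xi^*$ lies in an asymptotically stable set of $X$, periodic or chaotic, then for suitable $\varepsilon$ and $T$ the class probabilities stay near that set and keep following its dynamics. A periodic orbit answers the question of the Introduction.

**Theorem 2 (No last iterate).** *For every $\varepsilon>0$ there is a zero-sum game of rank $7$, with a partition of its actions into three classes, in which the BNN dynamics satisfies*
$$\limsup_{t\to\infty}\xi^i_j(t)\ge1-\varepsilon,\qquad\liminf_{t\to\infty}\xi^i_j(t)\le\varepsilon$$
*for both players $i$ and all three classes $j$. This holds from every start in a neighbourhood of the uniform profile. It also holds with probability at least $1-\varepsilon$ when the initial strategies are independent and uniformly distributed on the simplex. The same statements hold for the discrete update whenever $\sum_k\eta_k=\infty$ and $\bar\eta$ is below a positive constant that depends on the game.*

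The motion is not an exchange of probability between duplicate actions, since signal actions of different types have different payoff vectors. A matrix game is also an extensive-form game with one information set per player, so Theorem 2 applies to the reach-weighted dynamics of [1] as well.

## 4 BNN Dynamics in Self-Play

The Hamiltonian $J_h$ comes from the terms of (2) that contain the realized payoff $c$. In the original setting of Brown and von Neumann this payoff vanishes. There $A^\top=-A$ and both players start from the same strategy, so they keep a common strategy $x$ that solves
$$\dot x=[Ax]_+-x\sum_k[(Ax)_k]_+ . \tag{4}$$

**Theorem 3 (Almost sure selection).** *Suppose that $A^\top=-A$ and that the game has a completely mixed optimal strategy. Then, for Lebesgue-almost every initial strategy, the solution of (4) converges to a single optimal strategy.*

The proof writes $x(t)$ as a normalized time average along a volume-preserving flow.

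Theorem 3 gives a direct comparison with Section 3. In $G(N,M,\beta)$, the strategy that gives the action $-\beta$ twice the weight of every other action lies in the kernel of $A$. Hence Theorem 3 applies to the symmetric game $\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}$. The same payoffs thus give non-convergence on an open set with two populations, and convergence almost everywhere when one population plays both roles.

## 5 Conclusion

Two-player BNN dynamics always reaches the equilibrium set of a zero-sum game, but it need not select a point of that set, and its motion along the set can imitate any flow. A guarantee that the strategies converge therefore needs an assumption on the game or a change to the dynamics.

Our games are large, have real payoffs, and rely on exact resonances. Some degeneracy is unavoidable, because a generic zero-sum game has a unique equilibrium. We have not determined the smallest counterexample or treated persistent payoff noise. We also do not know whether Theorem 3 holds for every start, or without a completely mixed optimal strategy.

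## References

1. T. Zhang and L. Stella. Teaching an old dynamics new tricks: Regularization-free last-iterate convergence in zero-sum games via BNN dynamics. *AAMAS*, 2026. arXiv:2602.08938.
2. G. W. Brown and J. von Neumann. Solutions of games by differential equations. In *Contributions to the Theory of Games I*, 1950.
3. J. Hofbauer. From Nash and Brown to Maynard Smith: Equilibria, dynamics and ESS. *Selection* 1, 2000.
4. J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory* 144, 2009.
5. U. Berger and J. Hofbauer. Irrational behavior in the Brown–von Neumann–Nash dynamics. *Games and Economic Behavior* 56, 2006.
6. L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes* 28, 1980.
7. U. Berger. Continuous fictitious play via projective geometry. Preprint, 2002.
8. J. Moon. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544, 2026.
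9. S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology* 3, 1976.
10. G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021. arXiv:2103.03405.
11. J. A. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.
12. M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *Journal of Dynamics and Differential Equations* 8, 1996.
13. T. Tao. On the universality of potential well dynamics. *Dynamics of Partial Differential Equations* 14, 2017.
14. S. van Strien. A new class of Hamiltonian flows with random-walk behavior originating from zero-sum games and fictitious play. arXiv:0906.2058, 2009.

## Appendix A Theoretical Proofs

### A.1 Proof of Lemma 1

The advantages are $E^1_k=a_k\cdot q-c$ and $E^2_k=c-a_k\cdot p$. Since $|c|\le|w|^2$ and $w$ is bounded, $|H|=O_M(|w|)$. From the definition of $H$,
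$$\dot p=\sum_ka_k[a_k\cdot q-c]_+-S_1p .$$

For real $s$ we have $[s-c]_+-[-s-c]_+=s-c\,\varsigma$ with $\varsigma\in[-1,1]$, and $\varsigma=\operatorname{sgn}s$ if $|s|>|c|$. Apply this to each pair $\pm b_l/M^2$. The auxiliary vectors have length at most $\|\Omega\|^{1/2}$, so deleting $c$ from their terms costs $O(|w|^2)$. By (1),
$$\sum_ka_k[a_k\cdot q-c]_+=\Omega q-Mc\sum_lb_l\varsigma_l+O(|w|^2).$$

The positive advantages of the copies of $\pm b_l/M^2$ sum to $M|b_l\cdot q|+O_M(|w|^2)$. Those of the auxiliary actions sum to $O(|w|)$. Hence
$$S_1=MN(q)+O(|w|)+O_M(|w|^2).$$
This gives the formulas for $\dot p$ and $\dot\mu$.

For player 2, replace $(q,c)$ by $(-p,-c)$ in the advantages. The main terms become $\dot q=-\Omega p-M\big(c\nabla N(p)+N(p)q\big)$, with the same errors and the same convention on signs. Combining the two equations gives $\dot w$. ∎

### A.2 Proof of Lemma 2

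We choose $\kappa$, $T_0$, $M$ and $r_0$ in this order, each contributing at most $\gamma\sigma/4$ to the error.

The closure of $\{e^{\mathrm i\Omega t}\}$ is the torus of matrices
$$g_\alpha=\operatorname{diag}(e^{\mathrm i\alpha_0},\dots,e^{\mathrm i\alpha_d},e^{5\mathrm i\alpha_1},\dots,e^{5\mathrm i\alpha_d}).$$
The set $\mathcal K=\{w:R=1,\ (\rho,z)\in K\}$ is compact and torus-invariant. The map $\Psi(w)=(\rho,u,v,\log R)$ is smooth near $\mathcal K$ and torus-invariant. Multiplying $w$ by a positive scalar only shifts $\log R$.

For $w\in\mathcal K$, the coordinates of $g_\alpha w$ carry distinct characters and have nonzero amplitudes. Therefore:

(∗) For $b\ne0$, the functions $b\cdot\operatorname{Re}(g_\alpha w)$ and $b\cdot\operatorname{Im}(g_\alpha w)$ are nonzero trigonometric polynomials in $\alpha$. Their zero sets are null on the torus, and discrete along the dense orbit $e^{\mathrm i\Omega s}$.

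**Step 1. The torus average.** Let $\bar B(w)=\langle g_\alpha^{-1}B(g_\alpha w)\rangle$, and put $B_1(w)=-\mathrm i\big(c\nabla N(q)+N(q)p\big)$. Then $B(w)=B_1(w)+\mathrm i^{-1}B_1(\mathrm iw)$. Multiplication by $\mathrm i$ belongs to the torus, because $\mathrm i^5=\mathrm i$. So $\bar B$ is twice the average of $B_1$.

By invariance we may take $Ww=(1,\rho,z)$. Write $Wg_\alpha w=\hat q+\mathrm i\hat p$. Then $c=c_P+\kappa^2c_S$, where $c_S=\sum_j\hat p_{d+j}\hat q_{d+j}$. Up to errors $O(\kappa^2)$ that are uniform on $K$,
$$(WB_1)_k=\begin{cases}
-\mathrm i\big(c_P\operatorname{sgn}\hat q_k+\|\hat q\|_1\hat p_k\big),&k\le d,\\[2pt]
-\mathrm i\big(\kappa^{-2}c_P\operatorname{sgn}\hat q_k+c_S\operatorname{sgn}\hat q_k+c_P\,\partial_kh(\hat q)+\|\hat q\|_1\hat p_k\big),&k>d .
\end{cases}$$
We use the elementary averages
$$\langle|\cos\alpha|\rangle=\frac2\pi,\qquad\langle|\cos\alpha|\sin^2\alpha\rangle=\frac2{3\pi},\qquad\langle|\cos\alpha|e^{-10\mathrm i\alpha}\rangle=\frac2{99\pi}.$$

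For $k\le d$, multiply by $e^{-\mathrm i\alpha_k}$ and average.

- The terms involving only coordinate $k$ add up to $-2\mathrm i|\hat q_k|\hat p_k$ and contribute $-\frac4{3\pi}\rho_k^2$.
- The other summands of $c_P$ are independent of $\alpha_k$ and have mean zero.
- Each $|\hat q_l|$ with $l\ne k$ contributes $-\rho_k/\pi$ times the amplitude of coordinate $l$. This includes the signal of pump $k$, since its absolute value has only harmonics divisible by $10$.

Therefore
$$\tfrac{3\pi}2(W\bar B)_k=-(3\Sigma+\rho_k)\rho_k+O(\kappa^2). \tag{5}$$

For $k=d+j$, multiply by $e^{-5\mathrm i\alpha_j}$ and average.

- The term of order $\kappa^{-2}$ contributes exactly zero. Indeed, $e^{-5\mathrm i\alpha_j}\operatorname{sgn}\hat q_k$ is a function of $5\alpha_j$, so it is orthogonal to every $\sin2\alpha_l$.
- The terms involving only coordinate $k$ contribute $-\frac4{3\pi}|z_j|z_j$. The other summands of $c_S$ contribute zero.
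- We have $-\mathrm ie^{-5\mathrm i\alpha_j}\hat p_k=-\frac12(z_j-\bar z_je^{-10\mathrm i\alpha_j})$. So each $|\hat q_l|$ with $l\ne k$ contributes $-z_j/\pi$ times its amplitude, and $l=j$ contributes an additional $\rho_j\bar z_j/(99\pi)$.
- Since $\hat q_k=u_j\cos5\alpha_j-v_j\sin5\alpha_j$, differentiation under the average, justified by (∗), gives $3\pi\langle c_Pe^{-5\mathrm i\alpha_j}\partial_kh\rangle=\partial_{u_j}J_h+\mathrm i\,\partial_{v_j}J_h$.

Therefore
$$\tfrac{3\pi}2(W\bar B)_{d+j}=-(3\Sigma+|z_j|)z_j+\tfrac{\rho_j}{33}\bar z_j+\partial_{v_j}J_h-\mathrm i\,\partial_{u_j}J_h+O(\kappa^2). \tag{6}$$

The main term of (5) is real, so it does not move the phases of the pumps. As a function of $Ww$, the map $\Psi$ does not depend on $\kappa$. By the chain rule, $\frac{3\pi}2D\Psi(w)\bar B(w)$ equals the first four lines of (3) up to $O(\kappa^2)$. Also
$$\tfrac{3\pi}2\big\langle|\hat q_{d+j}|-N_\kappa(q)\mu\big\rangle=3(|z_j|-\Sigma\mu)+O(\kappa^2)$$
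for $\mu\in[0,1]$, and likewise with $p$. Fix $\kappa$ so that these errors are at most $\gamma/4$ in total.

**Step 2. The window.** We claim that
$$\frac1{T_0}\int_0^{T_0}e^{-\mathrm i\Omega s}B(e^{\mathrm i\Omega s}w)\,ds\longrightarrow\bar B(w)\qquad(T_0\to\infty) \tag{7}$$
uniformly on $\mathcal K$.

Let $T_n\to\infty$ and $w_n\to w$, and let $s$ be uniform on $[0,T_n]$. By Weyl's equidistribution theorem, the law of $(e^{\mathrm i\Omega s},w_n)$ converges weakly to Haar measure times the point mass at $w$. The integrand is bounded, and by (∗) it is continuous almost everywhere for the limit law. So the averages converge to $\bar B(w)$. By (∗) and dominated convergence, $\bar B$ is continuous. Compactness now gives the claim.

The same argument applies to the averages of $|b_l\cdot q|$ and $|b_l\cdot p|$. Fix $T_0$ so that replacing torus averages by window averages in Step 1 costs at most $\gamma/4$.

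**Step 3. The actual curve.** From here on, constants may depend on $\mathcal K$ and $T_0$. Put $w^*=w(t)/r\in\mathcal K$. By Lemma 1, on the window
$$\dot w=\mathrm i\Omega w+O_M(|w|^2+r_0r|w|).$$
For small $r_0$, variation of constants gives
$$w(t+s)/r=e^{\mathrm i\Omega s}w^*+O_M(r),\qquad0\le s\le T_0. \tag{8}$$
Together with $\dot\mu^i_j=O_M(r)$, this proves the second inequality of the lemma.

Using Lemma 1 again,
$$\frac{e^{-\mathrm i\Omega T_0}w(t+T_0)-w(t)}{MT_0r^2}=\frac1{T_0}\int_0^{T_0}e^{-\mathrm i\Omega s}\,\frac{\widetilde B(w(t+s))}{r^2}\,ds+O(1/M)+O_M(r_0), \tag{9}$$
where the constant in $O(1/M)$ does not depend on $M$.

For fixed $M$, the average in (9) differs from the left side of (7) at $w^*$ by a quantity that tends to zero uniformly as $r_0\to0$. To see this, take any sequence with $r\to0$ and $w^*\to w^\infty$. Both integrands are bounded. By (8), (∗) and $c=O(r^2)$, both converge to $e^{-\mathrm i\Omega s}B(e^{\mathrm i\Omega s}w^\infty)$ for all but finitely many $s$. Dominated convergence applies.

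Let $Q$ be the left side of (9). By the invariances of $\Psi$,
$$\Psi(w(t+T_0))-\Psi(w(t))=\Psi\big(w^*+\tfrac{3\pi}2\sigma Q\big)-\Psi(w^*)=\tfrac{3\pi}2\sigma\,D\Psi(w^*)Q+O(\sigma^2).$$
Similarly, by Lemma 1 and (8), the increment of $\mu^1_j$ divided by $MT_0r$ equals the window average of $|\hat q_{d+j}|-N_\kappa(q)\mu^1_j(t)$ along $e^{\mathrm i\Omega s}w^*$, up to $O(1/M)+O_M(r_0)$. The same holds for player 2.

Choosing $M$ large and then $r_0$ small proves the first inequality. ∎

### A.3 Proof of Lemma 3

Call a polynomial *even* if all its monomials have even total degree.

**Step 1. One pump and one signal.** Put $s=\operatorname{Re}(ze^{5\mathrm i\alpha})$, with $z=u+\mathrm iv\in\mathbb C$. For a polynomial $g$ in two variables, define
$$\mathcal Ag=\big(\langle g(\cos\alpha,s)\rangle,\ \langle g(\cos\alpha,s)\sin2\alpha\rangle\big).$$
Let $P_k$ be the Chebyshev polynomials, so that $P_k(\cos\alpha)=\cos k\alpha$.

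All harmonics of $s^{k+2l}$ are divisible by $5$, and its coefficient of $e^{5\mathrm ik\alpha}$ is $C_{kl}|z|^{2l}z^k$ with $C_{kl}>0$. Also $2\sin2\alpha\,\cos(5k-2)\alpha=\sin5k\alpha-\sin(5k-4)\alpha$. It follows that
$$\mathcal A\big(P_{5k}\,s^{k+2l}\big)=\big(C_{kl}|z|^{2l}\operatorname{Re}z^k,\ 0\big)\qquad(k\ge0),$$
$$\mathcal A\big(P_{5k-2}\,s^{k+2l}\big)=\big(0,\ -\tfrac12C_{kl}|z|^{2l}\operatorname{Im}z^k\big)\qquad(k\ge1).$$
The polynomials on the left are even. The functions $|z|^{2l}\operatorname{Re}z^k$ span the polynomials in $(u,v)$ that are even in $v$, and the functions $|z|^{2l}\operatorname{Im}z^k$ span those that are odd in $v$. So for every $k\ge0$ there are even polynomials $g_k,g_k^*$ with
$$\mathcal Ag_k=(u^k,0),\qquad\mathcal Ag_k^*=(0,vu^k).$$

**Step 2. Products.** Write $q=(q_0,q')$ and take $\rho=\mathbf 1$. Since the angles are independent, the even polynomial
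$$F(q')=g^*_{k_j}(q_j,q_{d+j})\prod_{l\ne j}g_{k_l}(q_l,q_{d+l})$$
satisfies $\langle c_PF(\hat q')\rangle=\frac12v_j\prod_lu_l^{k_l}$. Taking linear combinations, we obtain an even polynomial $F$ with
$$3\pi\langle c_PF(\hat q')\rangle=v\cdot Y(u). \tag{10}$$

Adding an even polynomial of degree at most two to $F$ does not affect (10). Indeed, the only monomial of degree $0$ or $2$ that contains the harmonic $2\alpha_j$ is $\hat q_j^2$, and it is even in $\alpha_j$.

**Step 3. Positivity and homogeneity.** Fix a ball containing all relevant values of $\hat q'$. Powers of linear forms span the homogeneous polynomials of each degree. So $F$ is a constant plus a finite sum of terms $\phi(b\cdot q')$, where $\phi$ is an even polynomial in one variable and $|b\cdot q'|\le1$ on the ball.

Let $V$ be uniform on the unit sphere of $\mathbb R^3$. Then $V_1$ is uniform on $[-1,1]$, and $\mathbb E[V_3^{2k}\mid V_1]=C_k(1-V_1^2)^k$ with $C_k>0$. On $[-1,1]$, the even function $s\mapsto\mathbb E\big[V_3^{2k}|s+V_1|\big]$ has second derivative $C_k(1-s^2)^k$. It is therefore a polynomial of degree exactly $2k+2$ there.

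Hence, for each $\phi$, there is a polynomial $\psi$ such that $\mathbb E\big[\psi(V_3)|s+V_1|\big]-\phi(s)$ is constant on $[-1,1]$. Adding a large constant to $\psi$ makes it nonnegative on $[-1,1]$, and changes the expectation only by an even quadratic. Now
$$h_{\phi,b}(q)=\mathbb E\Big[\psi(V_3)\,\big|\,b\cdot q'+\sqrt{1-V_3^2}\;q_0\big|\Big]$$
is a ridge sum. Given $V_3$, the variable $V_1$ has the law of $\sqrt{1-V_3^2}\cos\alpha_0$. So on the ball, the average of $h_{\phi,b}(\cos\alpha_0,q')$ over $\alpha_0$ is $\phi(b\cdot q')$ plus an even quadratic.

Let $h$ be the sum of the functions $h_{\phi,b}$. The summand $\sin2\alpha_0$ of $c_P$ contributes nothing to $J_h$, because $h(\hat q)$ is even in $\alpha_0$. For the other summands, average first over $\alpha_0$ and apply (10). This gives $J_h(\mathbf 1,z)=v\cdot Y(u)$.

**Step 4. Finite approximation.** By (∗) and dominated convergence,
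$$\nabla_zJ_h=3\pi\int\big\langle c_P\operatorname{sgn}(b\cdot\hat q)\,\nabla_z(b\cdot\hat q)\big\rangle\,\nu(db).$$
The integrand is jointly continuous on $\mathbb R^m\times\mathcal D$, including at $b=0$, where it is $O(|b|)$. So the integral is continuous, and it is a locally uniform limit of Riemann sums. ∎

### A.4 Proof of Theorem 1

Let $\delta>0$ be small. In this proof, constants in $O(\cdot)$ depend only on $d$, $X$ and $T$.

**Step 1. A trapping region for (3).** Let $\Pi$ be the Euclidean projection onto $\Delta$, and extend $X$ to the Lipschitz field
$$Z_0(\zeta)=X(\Pi\zeta)+\Pi\zeta-\zeta,\qquad\zeta\in\mathbb R^d .$$
Since $X(\Pi\zeta)$ lies in the tangent cone of $\Delta$ at $\Pi\zeta$,
$$(\zeta-\Pi\zeta)\cdot Z_0(\zeta)\le-\operatorname{dist}(\zeta,\Delta)^2. \tag{11}$$
Choose a polynomial map $Z$ with $|Z-Z_0|\le\delta/6$ on $\Delta_\delta=\{\operatorname{dist}(\cdot,\Delta)\le\delta\}$.

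For a large $L\ge\delta^{-2}$, use the coordinate $\zeta$ defined by $u=L(\zeta+2\delta\mathbf 1)$, and set
$$Y_j(u)=u_j^2-\tfrac{34}{33}u_j+LZ_j(\zeta),\qquad K_0=\{z:\zeta\in\Delta_\delta,\ |v|\le1\}.$$
On $K_0$ we have $u_j\ge L\delta$. Apply Lemma 3 on a bounded neighbourhood of $K_0$. At $\rho=\mathbf 1$, system (3) becomes
$$\zeta_j'=Z_j(\zeta)+\frac{u_j(u_j-|z_j|)}L,\qquad v_j'=(2-2u_j-|z_j|)v_j-\big(DZ(\zeta)^\top v\big)_j .$$
Here $\big|u_j(u_j-|z_j|)\big|\le v_j^2/2$. Fix $L$ so large that, on $K_0$, we have $|\zeta'-Z_0(\zeta)|\le\delta/3$ and $v\cdot v'\le-|v|^2$.

By the last part of Lemma 3, we can choose $\delta_1\in(0,\frac12)$ and replace $h$ by a finite ridge sum so that, on $K=[1-\delta_1,1+\delta_1]^d\times K_0$,
$$|\zeta'-Z_0(\zeta)|\le\delta/2,\qquad\text{and}\qquad v\cdot v'\le-\tfrac12\ \text{ where }|v|=1. \tag{12}$$

The set $K\subset\mathcal D$ is compact and convex. It is defined by the inequalities $g\le0$, where $g$ ranges over
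$$\operatorname{dist}(\zeta,\Delta)^2-\delta^2,\qquad|v|^2-1,\qquad(\rho_j-1)^2-\delta_1^2 .$$
Each $g$ has a Lipschitz gradient. By (3), (11) and (12), $\nabla g\cdot f<0$ on $K\cap\{g=0\}$.

By compactness there are $\gamma\in(0,\delta/2]$ and $\bar\sigma>0$ with the following property. A step $y\mapsto y+\sigma f(y)$ with $\sigma\le\bar\sigma$, perturbed by at most $\gamma\sigma$, keeps $(\rho,z)$ in $K$. Indeed, near $\{g=0\}$ such a step decreases $g$, and elsewhere it is too short to reach $\{g=0\}$.

**Step 2. The game and the start.** Apply Lemma 2 to $h$, $K$ and $\gamma$. Its conclusion survives decreasing $r_0$. The field $f$ does not depend on $\log R$, so it is uniformly continuous for $(\rho,z)\in K$ and $\mu^i\in[0,1]^d$. We may therefore assume that $\sigma\le\bar\sigma$, that $C\sigma\le\delta/2$, and that $f$ varies by at most $\delta/2$ over distances $C\sigma$.

Let $u^*=L(\xi^*+2\delta\mathbf 1)$, and take the game $G(N_\kappa,M,\beta)$ with
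$$\beta=\beta_0\,(1,\dots,1,-\kappa u_1^*,\dots,-\kappa u_d^*)$$
for a small $\beta_0>0$. Class $j$ consists of the signal actions of type $j$, and all remaining actions are added to class 1.

By (1), the uniform profile has $w=(1+\mathrm i)\beta/n$. Hence $\rho=\mathbf 1$ and $z_j=-u_j^*e^{\mathrm i\pi/4}e^{-5\mathrm i\pi/4}=u_j^*$. This point is interior to $K$ and has $\zeta=\xi^*$. For small $\beta_0$, the uniform profile thus has a neighbourhood $\mathcal U$ on which
$$(\rho,z)\in K,\qquad|\zeta-\xi^*|\le\delta,\qquad r_1\le R\le r_0$$
for some $r_1>0$.

**Step 3. Induction over windows.** Take a $\theta$-trajectory from $\mathcal U$, and put $R_k=R(kT_0)$ and $\sigma_k=\frac2{3\pi}MT_0R_k$. Suppose that Lemma 2 applies to the first $k$ windows. By Step 1, $(\rho,z)(kT_0)\in K$.

For $l<k$, the decrement $\log R_l-\log R_{l+1}$ is within $\gamma\sigma_l$ of $(3\Sigma+1)\sigma_l$. It therefore lies between two positive multiples of $R_l$. Since $R_l\le r_0$, we get
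$$C_1\le1/R_{l+1}-1/R_l\le C_2$$
with positive constants independent of $l$ and $\theta$. Thus $(1/r_1+C_2k)^{-1}\le R_k\le r_0$.

For a sufficiently small $\theta$, independent of $k$, this gives $\theta/(1+kT_0)\le r_0R_k$. So Lemma 2 applies to the next window, and by induction to all windows.

It follows that $R(t)=\Theta(1/t)$. The action list contains a basis and its negative, so $\mathrm{NashConv}=\max_ka_k\cdot q-\min_ka_k\cdot p$ is comparable to $|w|$, and hence to $R$. This proves (a).

**Step 4. Tracking.** Define $\tau(kT_0)=\sum_{l<k}\sigma_l$ and interpolate linearly. Then $\tau(t)\to\infty$. Let $\bar y(\tau)$ be the polygon through the points $y(kT_0)$. By convexity its $(\rho,z)$ part stays in $K$. By Lemma 2 and the choice of $r_0$,
$$|\bar y(\tau(t))-y(t)|\le\delta,\qquad|\bar y'-f(\bar y)|\le\delta\quad\text{a.e.}$$

On $K$ we have $|z_j|=L(\zeta_j+O(\delta))$ and $\Sigma=L(1+O(\delta))$. Along the polygon, (3) and (12) therefore give
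$$\zeta'=Z_0(\zeta)+O(\delta),\qquad(\mu^i-\zeta)'=-3L(\mu^i-\zeta)+O(L\delta),\qquad(\log R)'=-3L(1+O(\delta)). \tag{13}$$
The middle equation yields $|\mu^i-\zeta|=O(\delta+e^{-3L\tau})$, which is $O(\delta)$ for $\tau\ge\delta$. In particular, the non-signal actions then have total probability $O(\delta)$.

Define $t_*$ by $\tau(t_*)=\delta$. We have shown that
$$\xi^i(t)=\zeta(\tau(t))+O(\delta)\qquad(t\ge t_*). \tag{14}$$
Since $\zeta'=O(1)$, this gives $\xi^i(t_*)=\xi^*+O(\delta)$. On $\Delta$, the flow of $Z_0$ is $\Phi$. So Gronwall's inequality, (13) and (14) give
$$\zeta(\tau(t)+s)=\Phi_s(\xi^i(t))+O(\delta)\qquad(t\ge t_*,\ 0\le s\le T). \tag{15}$$

**Step 5. The clock.** On the $k$th window, the derivative $\chi=dt/d\tau$ equals $3\pi/(2MR_k)$. By (13), for $\tau_2\ge\tau_1\ge0$,
$$\log\chi(\tau_2)-\log\chi(\tau_1)=3L(1+O(\delta))(\tau_2-\tau_1)+O(1).$$
Integrating, $t(\tau)=\int_0^\tau\chi=e^{O(1)}\chi(\tau)/L$ whenever $\tau\ge\delta\ge1/L$. Hence, for $t'\ge t\ge t_*$,
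$$\log(t'/t)=3L(1+O(\delta))\big(\tau(t')-\tau(t)\big)+O(1).$$

Set $\lambda=3L$. For $t'=te^{\lambda s}$ with $0\le s\le T$, we obtain $\tau(t')=\tau(t)+s+O(\delta)$. With (14) and (15), this gives
$$\xi^i(te^{\lambda s})=\Phi_s(\xi^i(t))+O(\delta).$$
Taking $\delta$ small enough proves (b) and (c). ∎

### A.5 Proof of Theorem 2

Let $d=3$. Choose a smooth field $X$ on the triangle $\Delta$ that vanishes near the boundary and has an asymptotically stable periodic orbit $\mathcal O$ passing within $\varepsilon/3$ of each vertex.

Choose $\varepsilon_1>0$ so that the closed $\varepsilon_1$-neighbourhood $\mathcal N$ of $\mathcal O$ lies in its basin, and every orbit from $\mathcal N$ passes within $2\varepsilon/3$ of each vertex during one period. Choose $T$ larger than the period and so large that $\Phi_T(\mathcal N)$ lies within $\varepsilon_1/2$ of $\mathcal O$.

Apply Theorem 1 with $\xi^*\in\mathcal O$ and accuracy $\min(\varepsilon_1/2,\varepsilon/3)$. By induction, $\xi^i(t_*e^{k\lambda T})\in\mathcal N$ for every $k\ge0$. By (c), between any two consecutive such times, $\xi^i$ comes within $\varepsilon$ of each vertex. This gives both inequalities for every $\theta$-trajectory from $\mathcal U$.

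By Section 2.3, this includes the interpolated discrete update. A coordinate of a polygon attains its extreme values at vertices, so the inequalities also hold along the iterates.

For random starts, replace each action by $D$ copies in the same class. The rank is unchanged. The total probabilities of the original actions follow the field $DH$, or the original discrete update with steps $D\eta_k$. For a uniformly distributed strategy, these totals have the Dirichlet law with parameters $(D,\dots,D)$, which concentrates at the uniform strategy as $D\to\infty$. For large $D$, the induced profile therefore lies in $\mathcal U$ with probability at least $1-\varepsilon$. ∎

### A.6 Proof of Theorem 3

We may assume $A\ne0$. Let $\tilde x$ solve $\dot{\tilde x}=[A\tilde x]_+$ with $\tilde x(0)=x(0)$. Then $x=\tilde x/\|\tilde x\|_1$ solves (4). The vector $g=A\tilde x$ lies in $\mathcal V=\operatorname{range}A$ and satisfies
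$$\dot g=A[g]_+ . \tag{16}$$
Skew-symmetry gives $\frac d{dt}|[g]_+|^2=2[g]_+\cdot A[g]_+=0$. This is the Brown–von Neumann identity in homogeneous coordinates.

A completely mixed optimal strategy $x^*$ satisfies $Ax^*=0$, so $x^*\cdot g=0$ on $\mathcal V$. A bound on $[g]_+$ thus also bounds the negative coordinates of $g$. The invariant sets $\{g\in\mathcal V:|[g]_+|\le C\}$ are therefore compact, and they exhaust $\mathcal V$.

The field (16) is Lipschitz. Near almost every point of $\mathcal V$ it equals $g\mapsto ADg$ for a diagonal matrix $D$. Since $AD$ maps $\mathbb R^n$ into $\mathcal V$, its trace on $\mathcal V$ is $\operatorname{tr}(AD)=0$. By Liouville's theorem for Lipschitz fields, the flow preserves Lebesgue measure on $\mathcal V$.

By Birkhoff's ergodic theorem, the limit
$$\bar g=\lim_{t\to\infty}\frac1t\int_0^t[g(s)]_+\,ds=\lim_{t\to\infty}\frac{\tilde x(t)}t$$
exists for almost every $g(0)\in\mathcal V$. If $g(0)\ne0$, then $\|\bar g\|_1\ge|[g(0)]_+|>0$, and so $x(t)\to\bar g/\|\bar g\|_1$. The limit is optimal, because $[Ax(t)]_+=[g(t)]_+/\|\tilde x(t)\|_1\to0$.

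Finally, (16) is positively homogeneous, so the exceptional values of $g(0)$ form a null cone in $\mathcal V$. Its preimage under the linear surjection $A:\mathbb R^n\to\mathcal V$ is a null cone in $\mathbb R^n$. Such a cone meets the simplex in a null set. ∎
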